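# Equalized Odds Below the Sampling Noise When Combining Multiple Experts Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender or employer is audited on the decisions it made about the people who actually applied. Over $T$ applicants, even a perfectly fair classifier can leave an equalized odds gap of order $T^{-1/2}$ in that record. We show that an online combination of $d$ black-box experts can remove this noise. In the stochastic setting, with no fairness assumption on the experts, our algorithm has regret $O(\sqrt{T\ln(2dT)})$ against the best $\epsilon$-fair mixture. Its realized gap exceeds $\epsilon$ by $O(1/T)$ in expectation, provided some fair mixture is detectably better than a constant prediction. The order $1/T$ is optimal. Without that proviso we determine the minimax trade-off: an expected gap of $\gamma$ costs regret $\Theta(\min\{T,\sqrt{T\ln(2d)}+1/\gamma\})$.

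## 1 Introduction

Decisions about loans, jobs and admissions often rest on advice from people or models that cannot be retrained. The decision maker can only choose, case by case, whose advice to follow. It would like to be accurate and to satisfy equalized odds, which asks for the same false positive and false negative rates in every protected group.

Sun et al. [2021] proposed G-FORCE for this problem with i.i.d. arrivals. Their main theorem assumes that every expert is $\epsilon$-fair. It bounds the difference between the groups' *expected* error rates, asymptotically, by $\epsilon$ plus several further terms. The accompanying regret bound contains a term that is not shown to be sublinear.

An auditor, however, sees a single run, in which disparities of opposite signs on other runs cannot cancel. How small can the gap on that run be, and at what price in regret? Feedback can reduce the gap, but the label is hidden at decision time. The algorithm therefore never knows which of the two error rates its next decision will move.

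We give an algorithm called LATE (Learn, Average, Then Equalize) that (i) accepts arbitrarily biased experts and any number of groups, (ii) has square-root regret against all $\epsilon$-fair mixtures, and (iii) brings the realized gap down to $\epsilon+O(1/T)$ when the experts are informative. With another setting of its one parameter, it attains the minimax trade-off between regret and realized gap. We prove matching lower bounds. LATE knows the horizon and may use the two constant predictions, and we show that both are needed.

## 2 Related Work

Equalized odds was formalized by Hardt et al. [2016]. For batch learning from $n$ examples, Woodworth et al. [2017] obtain a population gap of order $n^{-1/2}$. Hou and Zhang [2024] give distribution-free guarantees at the same scale.

In the online setting, Blum et al. [2018] show that equalized odds and vanishing regret are incompatible against an adversary. They also observe that for i.i.d. arrivals and fair experts, fairness in expectation is easy: learn the best expert and follow it. Bechavod et al. [2019] constrain population rates in every round under partial feedback. Chzhen et al. [2021] treat realized averages through approachability, at rates no faster than $T^{-1/2}$. Online optimization with stochastic constraints gives average violation $\tilde O(T^{-1/2})$, including for equality constraints and without Slater's condition [Wei et al., 2019; Yu et al., 2026]. These guarantees do not reach below the sampling noise.

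The closest work in its goal is on fairness shields [Cano et al., 2025; 2026], which override one deployed classifier to enforce empirical fairness. The finite-horizon shields are computed by dynamic programming from a model of the inputs, for demographic parity or equal opportunity. Their objective is intervention cost. We learn the distribution online, control both error rates, and determine the rates of regret and gap.

The closest work in method is that of Freund et al. [2023], who balance balls in bins up to a constant by intervening only near the horizon. We take the idea of a late correction from them. Balancing by feedback goes back at least to Efron [1971], and it gives $O(1/T)$ coverage error in adaptive conformal inference [Gibbs and Candès, 2021]. The hyperbolic cosine potential comes from balancing games [Spencer, 1977]. Tightening a constraint to absorb noise is also standard [Mahdavi et al., 2012].

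## 3 Setting and preliminaries

**Setting.** There are $K$ groups and experts $f_1,\dots,f_d$, where $f(x,z)\in[0,1]$ is the probability that $f$ predicts $+$. Examples $(x_t,z_t,y_t)$ are i.i.d. In round $t=1,\dots,T$:

- the features $x_t$ and the group $z_t$ are shown;
- the algorithm draws an expert and follows its prediction;
- the label $y_t\in\{-,+\}$, identified with $\{-1,+1\}$, is shown.

**Notation and assumptions.** A *cell* is a pair $i=(z,y)$, with probability $p_i$. Write $i_t=(z_t,y_t)$ and $\mu=\mathbb P(y=+)$. We add two assumptions to the model of Sun et al. First, the algorithm knows $T$ and a number $p>0$ with $p_i\ge p$ for all $i$. Second, as in Bechavod et al. [2019], the constants $\mathbf 0$ and $\mathbf 1$ are included as experts. The letters $c,C$ denote positive constants that depend only on $p$. Note that $K\le 1/(2p)$.

A *policy* $\pi$ gives each group a distribution over the experts, and $\pi(x,z)$ is the resulting probability of predicting $+$. Let $\ell(a,y)=|a-\mathbb 1\{y=+\}|$ and

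$$\rho_i(\pi)=\mathbb E[\pi(x,z)\mid i],\qquad \mathrm{err}(\pi)=\mathbb E\,\ell(\pi(x,z),y),\qquad \mathrm{gap}(\pi)=\max_{y,z,z'}|\rho_{z,y}(\pi)-\rho_{z',y}(\pi)|.$$

A policy is $\epsilon$-fair if $\mathrm{gap}(\pi)\le\epsilon$. Let $\mathrm{OPT}_\epsilon$ be the least error of such a policy.

**Definition 3.1 (Advantage).** The advantage of the experts is $\kappa=\min\{\mu,1-\mu\}-\mathrm{OPT}_0\ge0$.

Thus $\kappa$ is the amount by which the best fair policy beats the best constant. The algorithm does not know it.

**Performance metric.** Let $\pi_t$ be the policy of round $t$. Under *fractional accounting* we record $a_t=\pi_t(x_t,z_t)$, as in the expected losses of Blum et al. and Sun et al. Under *sampled accounting* we record the drawn prediction $a_t\in\{0,1\}$. In both cases

$$\mathrm{Regret}(T)=\sum_{t\le T}\ell(a_t,y_t)-\min_{\mathrm{gap}(\pi)\le\epsilon}\ \sum_{t\le T}\ell(\pi(x_t,z_t),y_t).$$

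**Definition 3.2 (Realized gap).** Let $N_i(t)$ count the rounds $s\le t$ with $i_s=i$. Let $R_i(t)$ be the average of $a_s$ over those rounds, or $0$ if there are none. The realized gap is

$$\Gamma_t=\max_{y,z,z'}|R_{z,y}(t)-R_{z',y}(t)|.$$

The realized false positive rate of group $z$ is $R_{z,-}$, and its false negative rate is $1-R_{z,+}$.

**The G-FORCE guarantee.** For two groups, $\epsilon$-fair experts and learning rate $\eta$, Sun et al. state the asymptotic bound

$$|\mathbb ER_{A,-}(T)-\mathbb ER_{B,-}(T)|\le\big|(1+\eta-g(\eta))\,\mathrm{FPR}_{f^*}+(1+\eta)\epsilon+Q_{\mathrm{FPR}}\big|,\tag{1}$$

and its analogue for false negatives. Here $g(\eta)=\ln(1-\eta)/\ln(1-\eta(1+\eta))$ and $f^*$ is a best expert. Their loss bound is $(1+\eta)L_{f^*}+4\ln d/\eta+\alpha$, where $L_{f^*}$ is the cumulative loss of $f^*$. The terms $Q_{\mathrm{FPR}}$ and $\alpha$ collect the costs of using weights that were trained for the wrong label.

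## 4 LATE algorithm

Only an informative policy can move a group's two error rates separately. LATE therefore does not use the experts until it has evidence that they can later undo the noise they introduce.

### 4.1 LATE mechanism

LATE takes a resolution $\Delta$ with

$$\sqrt{12\ln(2d)/T}\le\Delta\le1.\tag{2}$$

It uses constants $C_1,\beta,M,B$, which depend only on $p$ and are fixed in the proof. Put

$$\epsilon'=(\epsilon-C_1\Delta)_+,\quad \omega_t=(T/t)^{3/4},\quad n=\lfloor T/2\rfloor,\quad n_1=\lfloor T/4\rfloor,\quad n_0=\lceil\Delta^{-2}\rceil .$$

Hats denote empirical quantities over the first $t$ examples, with rate $0$ on an empty cell. Let $\hat\pi_t$ minimize

$$\hat\Phi_t(\pi)=\widehat{\mathrm{err}}_t(\pi)+2\big(\widehat{\mathrm{gap}}_t(\pi)-\epsilon'\big)_+ .$$

This is a linear program in $O(Kd)$ variables. The first policy is $\pi_1=\mathbf 0$. If $\epsilon'>0$, the tolerance can absorb the noise, and LATE plays $\pi_{t+1}=\hat\pi_t$ throughout. If $\epsilon'=0$, it proceeds in four steps.

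**Waiting Step.** In round $t+1$, play the constant $b_{t+1}\in\{0,1\}$ given by the majority of the first $\min\{t,n_0\}$ labels. Set $b_1=0$. After each round $t\le n_1$, test whether

$$\hat\kappa_t:=\min\{\widehat{\mathrm{err}}_t(\mathbf 0),\widehat{\mathrm{err}}_t(\mathbf 1)\}-\hat\Phi_t(\hat\pi_t)>B\Delta\omega_t .$$

If the test never succeeds, keep playing $b_t$ until round $T$.

**Learning Step.** If the test first succeeds at time $\tau$, play $\pi_{t+1}=\hat\pi_t$ for $\tau\le t<n$.

**Averaging Step.** Let $h=\frac1n\sum_{t\le n}\pi_t$. Define $\nu$ and $j$ so that $\nu-j$ and $\nu+j$ are the empirical rates of $h$ on the cells $(1,-)$ and $(1,+)$ at time $n$. Set $m=\min\{T-n,\lceil M\Delta T/j\rceil\}$ if $j\ge\Delta$, and $m=0$ otherwise. Play $h$ in rounds $n+1,\dots,T-m$.

**Equalizing Step.** For $T-m\le t<T$, form the vectors $D_t,\theta\in\mathbb R^{2K}$ given by

$$D_t(z,y)=t\Big(R_{z,y}(t)-\frac1K\sum_{z'}R_{z',y}(t)\Big),\qquad \theta=-\frac{\tanh(\beta j|D_t|)}{3}\,\frac{D_t}{|D_t|}.$$

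The norm is Euclidean, and $\theta=0$ if $D_t=0$. With $v_z=(\theta_{z,+}+\theta_{z,-})/2$ and $q_z=|\theta|+(\theta_{z,+}-\theta_{z,-})/2$, play

$$\pi_{t+1}(x,z)=\nu+jv_z+q_z\big(h(x,z)-\nu\big).\tag{3}$$

This policy puts weight $q_z$ on $h$, weight $(1-q_z)\nu+jv_z$ on $\mathbf 1$, and weight $(1-q_z)(1-\nu)-jv_z$ on $\mathbf 0$. The weights are nonnegative because $|v_z|\le|\theta|\le\frac13$, $0\le q_z\le2|\theta|$ and $j\le\min\{\nu,1-\nu\}$.

As the imbalance shrinks, (3) relies less on $h$ and so injects less noise. This is why the fractional bound below does not deteriorate with $\kappa$.

### 4.2 Theoretical Analysis of LATE

All proofs are in the appendix. Throughout, $\Delta$ satisfies (2) and $\chi=T^{-1/2}e^{-T\Delta^2/6}$.

#### Regret Bound

**Lemma 1 (Regret Bound).** For all experts, all $\epsilon\ge0$ and either accounting, $\mathbb E\,\mathrm{Regret}(T)\le C\Delta T$.

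#### Fairness Bound

**Theorem 1 (Fairness Bound).** For all experts, all $\epsilon\ge0$ and either accounting,

$$\mathbb E(\Gamma_T-\epsilon)_+\le\frac{C}{T\max\{\kappa,\Delta\}}+C\chi .$$

There is also a constant $C_2$, depending only on $p$, such that under fractional accounting and for $\kappa\ge C_2\Delta$,

$$\mathbb E(\Gamma_T-\epsilon)_+\le\frac CT+C\chi .$$

The next choice of $\Delta$ makes $\chi\le1/T$.

**Corollary 1.** Let $\Delta=\sqrt{12\ln(2dT)/T}\le1$. Then $\mathbb E\,\mathrm{Regret}(T)\le C\sqrt{T\ln(2dT)}$ and $\mathbb E\Gamma_T\le\epsilon+C/\sqrt T$. If $\kappa\ge C_2\Delta$, then

$$\mathbb E\Gamma_T\le\epsilon+\frac CT\quad\text{(fractional)},\qquad \mathbb E\Gamma_T\le\epsilon+\frac C{\kappa T}\quad\text{(sampled)}.$$

**Implication of the theoretical result.** The left side of (1) is at most $\mathbb E\Gamma_T$. Theorem 1 thus bounds a larger quantity, does so at finite $T$, and removes the terms in $\eta$, $\mathrm{FPR}_{f^*}$ and $Q_{\mathrm{FPR}}$. The tolerance $\epsilon$ is now chosen by the user and may be zero. If the experts happen to be $\epsilon$-fair, each is a comparator, so Lemma 1 bounds the regret considered by Sun et al. with no term $\alpha$. On any fixed problem with $\kappa>0$, the condition of Corollary 1 holds for all large $T$. For $\epsilon=0$, the expected disparity then amounts to a bounded number of individuals.

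#### Optimal balance between regret and fairness

For the lower bounds take $K=2$, $p=1/8$ and $\epsilon=0$. They hold for every rule that produces $a_t$ from the past, $(x_t,z_t)$ and private randomness, whether or not it follows an expert.

Consider the algorithms that guarantee $\mathbb E\Gamma_T\le\gamma$ on every instance. Let $\mathrm{Reg}^*(\gamma)$ be the infimum of their worst-case expected regrets.

**Theorem 2 (Optimal Trade-off).** For all $T,d\ge1$, all $\gamma>0$ and either accounting,

$$\mathrm{Reg}^*(\gamma)=\Theta\Big(\min\Big\{T,\ \sqrt{T\ln(2d)}+\frac1\gamma\Big\}\Big).$$

So the fast rate in Corollary 1 cannot hold without some condition on the instance.

Informative instances have limits too. For $0<\kappa\le1/4$, let $P_\kappa$ have uniform cells and one binary expert, which is correct with probability $1/2+\kappa$ independently of the cell. This expert is exactly fair, and the advantage is $\kappa$.

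**Theorem 3 (Lower Bounds).** There is $c>0$ such that the following hold for all sufficiently large $T$, even if the distribution is known.

(a) Let $T^{-1/2}\le\kappa\le1/4$. On $P_\kappa$ under sampled accounting, $\mathbb E\,\mathrm{Regret}(T)\le c\kappa T$ implies $\mathbb E\Gamma_T\ge c/(\kappa T)$.

(b) On $P_{1/4}$ under fractional accounting, $\mathbb E\,\mathrm{Regret}(T)\le cT$ implies $\mathbb E\Gamma_T\ge c/T$.

(c) Let $1/T\le\gamma\le c/\sqrt T$. On $P_{1/4}$ under either accounting, if $\mathbb E\Gamma_t\le\gamma$ for all $t\in[T/2,T]$, then $\mathbb E\,\mathrm{Regret}(T)\ge c/\gamma$.

Parts (a) and (b) match the two fast rates in Corollary 1. Part (c) shows that the audit date must be known, since keeping the gap at $O(1/T)$ throughout forces linear regret. The constant experts are needed as well. Without them, the only choice on $P_{1/4}$ is to follow the expert. The rates are then binomial proportions, and the gap has order $T^{-1/2}$.

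## 5 Discussion

The $T^{-1/2}$ disparity of a fair classifier can be removed at square-root regret when the experts are informative and the audit date is known. In the worst case, regret and realized gap are inversely proportional below that scale.

**Future work.** Our constants are not optimized, and the best dependence on $p$ is open. Theorem 2 has no logarithmic slack, but we have not determined whether the factor $\ln T$ in Corollary 1 is necessary. Delayed labels and repeated audits are natural extensions.

## 6 Appendix: Proofs

Let $\mathcal H_t$ be the history through round $t$. Condition (2) forces $T\ge9$. Hence $T/n\le3$, $\omega_{n_1}<4$ and $n_0<T$. We also use $\sum_{t\le T}\omega_t\le4T$.

In Sections 6.1–6.3, the constant $C$ and the constants hidden in $O(\cdot)$ do not depend on $\beta$, $M$ or $B$. The constant $C'$ may depend on them.

### 6.1 Auxiliary lemmas

The first lemma adapts a post-processing bound of Woodworth et al. [2017]. Let $\Phi(\pi)=\mathrm{err}(\pi)+2(\mathrm{gap}(\pi)-\epsilon')_+$.

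**Lemma 2.** Every policy satisfies $\mathrm{OPT}_{\epsilon'}\le\mathrm{err}(\pi)+(\mathrm{gap}(\pi)-\epsilon')_+$. Consequently $\min\Phi=\mathrm{OPT}_{\epsilon'}\le\mathrm{OPT}_\epsilon+C_1\Delta$, and

$$\Phi(\pi)-\mathrm{OPT}_{\epsilon'}\ge\max\{\mathrm{err}(\pi)-\mathrm{OPT}_{\epsilon'},\ \mathrm{gap}(\pi)-\epsilon'\}.$$

*Proof.* Let $u=\max_z\rho_{z,-}(\pi)$ and $v=\min_z\rho_{z,+}(\pi)$. We construct an exactly fair policy $\pi^\circ$ with error at most $(1-\mu)u+\mu(1-v)$. This quantity is at most $\mathrm{err}(\pi)+\mathrm{gap}(\pi)$.

If $u\ge v$, take the constant $u$. Otherwise use $\alpha_z\pi+u-\alpha_z\rho_{z,-}$ on group $z$, where $\alpha_z=(v-u)/(\rho_{z,+}-\rho_{z,-})\in(0,1]$. Its rates are $u$ and $v$. It is a policy, because the offset is nonnegative and $\alpha_z$ plus the offset equals $v+\alpha_z(1-\rho_{z,+})\le1$.

If $\mathrm{gap}(\pi)>\epsilon'$, mix $\pi$ with $\pi^\circ$, giving $\pi$ the weight $\epsilon'/\mathrm{gap}(\pi)$. The mixture is $\epsilon'$-fair and has the claimed error. If $\mathrm{gap}(\pi)\le\epsilon'$, use $\pi$ itself. The consequences follow by substitution. ∎

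For an arbitrary algorithm, write $\rho_i(\pi_t)=\mathbb E[a_t\mid\mathcal H_{t-1},i_t=i]$. This agrees with the earlier notation for LATE. For each cell $i$ and each expert $f$, including the constants, define the martingales

$$Z_{i,f}(t)=\sum_{s\le t}\big(f(x_s,z_s)\mathbb 1\{i_s=i\}-p_i\rho_i(f)\big),\qquad Z_{i,\mathrm{alg}}(t)=\sum_{s\le t}\big(a_s\mathbb 1\{i_s=i\}-p_i\rho_i(\pi_s)\big).$$

Let $\zeta_t$ be the maximum of $|Z(s)|/(s\omega_s)$ over these martingales and over $s\le t$. It is adapted and nondecreasing. Put $\zeta=\zeta_T$.

**Lemma 3.** For $u\ge T^{-1/2}$ we have $\mathbb P(\zeta>u)\le Cd\,e^{-Tu^2/3}$. Under (2), $\mathbb E[\zeta;\zeta>\Delta]\le C\chi$ and $\mathbb E\zeta\le C\Delta$.

Moreover, there is $A=A(p)$ such that, on every path, each of the following is at most $A\zeta_t\omega_t$:

1. $|N_i(t)/t-p_i|$ and $|R_i(t)-\frac1t\sum_{s\le t}\rho_i(\pi_s)|$;
2. $|\hat\rho_{i,t}(\pi)-\rho_i(\pi)|$ and $|\widehat{\mathrm{err}}_t(\pi)-\mathrm{err}(\pi)|$, for every policy $\pi$;
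3. $\Phi(\hat\pi_t)-\mathrm{OPT}_{\epsilon'}$ and, when $\epsilon'=0$, $|\hat\kappa_t-\kappa|$.

*Proof.* The increments lie in $[-1,1]$. On the block $T2^{-k-1}<s\le T2^{-k}$ we have $s\omega_s\ge T2^{-(k+1)/4}$. By the maximal Azuma inequality, a given martingale exceeds $us\omega_s$ in absolute value on this block with probability at most $2\exp(-Tu^22^{k/2}/\sqrt8)$. Sum over $k\ge0$ and over the $2K(d+3)$ martingales to get the tail bound.

Integration gives $\mathbb E[\zeta;\zeta>\Delta]\le Cd\Delta e^{-T\Delta^2/3}$. This is at most $C\chi$, because $de^{-T\Delta^2/12}\le1$ and $\Delta\sqrt Te^{-T\Delta^2/12}\le C$. Since $\chi\le\Delta$, we also get $\mathbb E\zeta\le C\Delta$.

For item 1, note that $N_i(t)-p_it=Z_{i,\mathbf 1}(t)$. Even when the cell is empty,

$$p_it\Big(R_i(t)-\frac1t\sum_{s\le t}\rho_i(\pi_s)\Big)=Z_{i,\mathrm{alg}}(t)-R_i(t)Z_{i,\mathbf 1}(t).$$

The same identity bounds the rate errors of each expert, and hence of each mixture. The deviation of $\widehat{\mathrm{err}}_t$ is a combination of the $Z_{i,f}(t)/t$ with total absolute weight at most $3K$. This proves item 2. It follows that $\sup_\pi|\hat\Phi_t-\Phi|\le C\zeta_t\omega_t$, which gives item 3 by Lemma 2 after enlarging $A$. ∎

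**Lemma 4.** Let $k\ge1$, and let $Q$ be a random variable with $|Q|\le1$ and $|N_i(t)Q|\le k$. Then $\mathbb E|(N_i(t)-p_it)Q|\le Ck/\sqrt t$.

*Proof.* If $N_i(t)\ge pt/2$, then $|Q|\le2k/(pt)$, and we have $\mathbb E|N_i(t)-p_it|\le\sqrt t$. By Hoeffding's inequality, the complementary event contributes at most $te^{-p^2t/2}\le C/\sqrt t$. ∎

### 6.2 Proof of Lemma 1

By Lemma 3, the comparator's loss is at least $T(\mathrm{OPT}_\epsilon-A\zeta)$. By Lemma 2, it therefore suffices to show

$$\mathbb E\sum_t\big(\mathrm{err}(\pi_t)-\mathrm{OPT}_{\epsilon'}\big)\le C'\Delta T.$$

Lemmas 2 and 3 give

$$\mathrm{err}(\hat\pi_t)\le\mathrm{OPT}_{\epsilon'}+A\zeta_t\omega_t,\qquad \mathrm{gap}(\hat\pi_t)\le\epsilon'+A\zeta_t\omega_t.\tag{4}$$

Summing settles the case $\epsilon'>0$. Assume now that $\epsilon'=0$.

*Waiting and learning.* Let $X_{t+1}=\mathrm{err}(b_{t+1})-\min\{\mu,1-\mu\}\ge0$. It is at most twice the error in estimating $\mu$ from $\min\{t,n_0\}$ labels. Hence $\mathbb EX_{t+1}\le t^{-1/2}+\Delta$.

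If round $t+1$ is a waiting round, the test failed at time $\min\{t,n_1\}$, so $\kappa\le4(B\Delta+A\zeta)\omega_t$. The excess error of that round is $X_{t+1}+\kappa$. Together with (4), this bounds the total excess error of the waiting and learning rounds by

$$\Psi=1+\sum_{t=1}^{T-1}\big(X_{t+1}+4(B\Delta+A\zeta)\omega_t\big),\qquad \mathbb E\Psi\le C'\Delta T.$$

*Averaging and equalizing.* Suppose the test succeeds. By linearity, $\mathrm{err}(h)-\mathrm{OPT}_0\le\Psi/n$. The gap is convex and vanishes on constants, so (4) gives $\mathrm{gap}(h)\le12A\zeta_n$. By Lemma 3, every cell satisfies

$$|\rho_{z,y}(h)-\nu-yj|\le C\zeta_n.\tag{5}$$

Since $|v_z|+q_z\le1$, every equalizing policy satisfies

$$|\rho_i(\pi_{t+1})-\nu|\le j+C\zeta_n.\tag{6}$$

Its error therefore exceeds that of $h$ by at most $2j+C\zeta$. Since $mj\le(M+1)\Delta T$, the total excess error is at most $T\Psi/n+C'T(\Delta+\zeta)$. Taking expectations finishes the proof. ∎

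### 6.3 Proof of Theorem 1

Lemma 3 and convexity give

$$\Gamma_t\le2A\zeta_t\omega_t+\frac1t\sum_{s\le t}\mathrm{gap}(\pi_s).\tag{7}$$

Set $C_1=6A$. If $\epsilon'>0$, then (4) and (7) give $\Gamma_T\le\epsilon+6A(\zeta-\Delta)$. Hence $\mathbb E(\Gamma_T-\epsilon)_+\le C\chi$.

From now on $\epsilon'=0$, and we bound $\mathbb E\Gamma_T$. We will choose $\beta$, then $M$, then $B$.

**Step 1: Large deviations.** By (4)–(7) and $mj\le(M+1)\Delta T$, every path satisfies $\Gamma_T\le C'(\Delta+\zeta)$. Thus

$$\mathbb E[\Gamma_T;\zeta>\Delta]\le C'\chi.$$

If the test succeeds, (7) also gives $\Gamma_{T-m}\le C\zeta_{T-m}$, because no equalizing round has occurred by then. Hence

$$|D_{T-m}|\le CT\zeta_{T-m}.\tag{8}$$

**Step 2: The test never succeeds.** Consider the process that plays $b_t$ in every round regardless of the test. Denote its rates by $R_i^0$ and its gap by $\Gamma_T^0$. With $Q_i=R_i^0(T)-b_T$, we have

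$$N_i(T)Q_i=\sum_{t\le n_0}(b_t-b_T)\mathbb 1\{i_t=i\}.$$

Both $\sum_{t\le n_0}b_t(\mathbb 1\{i_t=i\}-p_i)$ and $\sum_{t\le n_0}(\mathbb 1\{i_t=i\}-p_i)$ are martingale sums with second moment at most $n_0$. Together with Lemma 4, this gives

$$\mathbb E\Big|p_iTQ_i-p_i\sum_{t\le n_0}(b_t-b_T)\Big|\le2\sqrt{n_0}+\frac{Cn_0}{\sqrt T}\le\frac C\Delta.$$

So every $Q_i$ is within $C/(\Delta T)$, in $L^1$, of one random variable that does not depend on $i$. Hence $\mathbb E\Gamma_T^0\le C/(\Delta T)$, and this bounds the contribution of the paths on which the test never succeeds.

Set $C_2=4(A+B)$. If $\kappa\ge C_2\Delta$ and $\zeta\le\Delta$, the test succeeds by time $n_1$. So for $\kappa\ge C_2\Delta$, these paths are already covered by Step 1.

**Step 3: A successful test makes $h$ informative.** For the rest of the proof, condition on a history $\mathcal H_n$ in which the test has succeeded and $\zeta_n\le\Delta$. Then $\kappa\ge(B-A)\Delta\omega_\tau$.

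Every policy satisfies

$$\Phi(\pi)\ge\mathrm{err}(\pi)+\mathrm{gap}(\pi)\ge(1-\mu)\rho_{1,-}+\mu(1-\rho_{1,+})\ge\min\{\mu,1-\mu\}-\mu(\rho_{1,+}-\rho_{1,-}).$$

Take $B\ge49A$. By Lemma 3, each learning policy $\hat\pi_t$ then has

$$\rho_{1,+}-\rho_{1,-}\ge\kappa-A\Delta\omega_t\ge\kappa/2.$$

This difference is zero for waiting policies, and at least $n/2$ of the first $n$ rounds are learning rounds. So the difference is at least $\kappa/4$ for $h$. By Lemma 3, $2j\ge\kappa/4-6A\Delta\ge\kappa/8$. Therefore

$$\tfrac12\ge j\ge\kappa/16\ge(B-A)\Delta/16.\tag{9}$$

By enlarging $B$, we can make both $\Delta/j$ and $\Delta$ smaller than any given constant. In particular, we may assume $j\ge\Delta$ and $m=\lceil M\Delta T/j\rceil$.

**Step 4: One equalizing round.** Fix $T-m\le t<T$ and a history $\mathcal H_t$ with $\zeta_t\le\Delta$. Let $\lambda_i=(t+1)/(N_i(t)+1)$. Since $\Delta$ is small and $1/t\le C\Delta$, Lemma 3 gives

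$$\lambda_i\le C,\qquad |\lambda_ip_i-1|\le C\Delta.$$

The first $n$ policies average to $h$, so (5), (6) and Lemma 3 also give $|R_i(t)-\nu|\le Cj$.

Let $W_i(t)=t(R_i(t)-\nu)$. The update rule for an average gives

$$W_i(t+1)-W_i(t)=(R_i(t)-\nu)\big(1-\lambda_i\mathbb 1\{i_{t+1}=i\}\big)+\lambda_i\mathbb 1\{i_{t+1}=i\}(a_{t+1}-\nu).\tag{10}$$

By (3), (5) and the identity $v_z+yq_z=\theta_{z,y}+y|\theta|$,

$$\rho_{z,y}(\pi_{t+1})-\nu=j(\theta_{z,y}+y|\theta|)+O(\Delta|\theta|).$$

The vector $D_t$ is the image of $W(t)$ under the orthogonal projection that subtracts, for each label, the mean over groups. This projection fixes $\theta$ and annihilates the vector $(y|\theta|)_{z,y}$. Taking conditional expectations in (10) therefore gives

$$\mathbb E[D_{t+1}-D_t\mid\mathcal H_t]=j\theta+O\big(\Delta(j+|\theta|)\big).\tag{11}$$

Put $\sigma=j$ under fractional accounting and $\sigma=1$ under sampled accounting. In the fractional case $|a_{t+1}-\nu|\le3|\theta|$. In both cases, (10) gives

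$$|D_{t+1}-D_t|\le C(\sigma+|\theta|).\tag{12}$$

**Step 5: The potential.** Let $V_t=\cosh(\beta j|D_t|)-1$, with $\beta\le1$. Write $u=\beta j|D_t|$ and

$$H=\sinh u\tanh u=\cosh u-1/\cosh u.$$

Then $V_t\le H$, $\cosh u\le1+H$ and $\sinh u\le H+\sqrt H$.

The Hessian of $D\mapsto\cosh(\beta j|D|)$ has norm at most $\beta^2j^2\cosh(\beta j|D|)$. The increments of $D_t$ are bounded, so this norm is at most $C\beta^2j^2\cosh u$ on the segment from $D_t$ to $D_{t+1}$. Taylor's theorem, (11) and (12) give

$$\begin{aligned}
\mathbb E[V_{t+1}-V_t\mid\mathcal H_t]&\le\beta j\sinh u\,\big(-j|\theta|+C\Delta(j+|\theta|)\big)+C\beta^2j^2(\sigma^2+|\theta|^2)\cosh u\\
&\le\beta j^2\Big(-\frac H3+C\Big(\frac\Delta j+\beta\Big)H+C\Delta\sqrt H+C\sigma^2\Big).
\end{aligned}$$

The second line uses $|\theta|=\frac13\tanh u$ and $j,\sigma\le1$.

Choose $\beta$ small and require $B$ to be large, so that $C(\Delta/j+\beta)\le1/12$. Also $C\Delta\sqrt H\le H/12+3C^2\Delta^2$ and $\Delta\le\sigma$. On the event $\zeta_t\le\Delta$ we obtain

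$$\mathbb E[V_{t+1}\mid\mathcal H_t]\le(1-\beta j^2/6)V_t+C\beta j^2\sigma^2.$$

The events $\{\zeta_t\le\Delta\}$ are adapted and decreasing, and $V_t\ge0$. We may therefore iterate this inequality for $V_t\mathbb 1\{\zeta_t\le\Delta\}$. Starting from (8),

$$\mathbb E[V_T;\zeta\le\Delta\mid\mathcal H_n]\le\exp\big(-\beta j^2m/6+C\beta j\Delta T\big)+C\sigma^2.$$

We have $j^2m\ge Mj\Delta T$. With $M=6(C+1/\beta)$, the exponent is at most $-j\Delta T\le-T\Delta^2$. Now fix $B$ large enough for all the requirements above.

Finally, $\Gamma_T\le2|D_T|/T$ and $|D_T|^2\le2V_T/(\beta j)^2$. Using the Cauchy–Schwarz inequality and $jT\ge\sqrt T$,

$$\mathbb E[\Gamma_T;\zeta\le\Delta\mid\mathcal H_n]\le\frac{C'}{jT}\big(\sigma+e^{-T\Delta^2/2}\big)\le\frac{C'\sigma}{jT}+C'\chi.$$

By (9), the first term is at most $C'/(T\max\{\kappa,\Delta\})$. Under fractional accounting it equals $C'/T$. Step 1 contributes $C'\chi$. Step 2 contributes $C/(\Delta T)$, and only when $\kappa<C_2\Delta$. Adding these contributions proves both claims. ∎

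### 6.4 Proof of Theorem 2

**Upper bound.** Since $\chi\le C/(\Delta T)$, Theorem 1 gives $\mathbb E\Gamma_T\le C/(\Delta T)$. Take

$$\Delta=\max\Big\{\sqrt{12\ln(2d)/T},\ C/(\gamma T)\Big\}$$

and apply Lemma 1. If this $\Delta$ exceeds $1$, always play $\mathbf 0$, which has gap $0$ and regret at most $T$.

**The term $\sqrt{T\ln(2d)}$.** This is the classical argument [Cesa-Bianchi et al., 1997; Orabona and Pál, 2015]. Let the group, the label and the $d$ predictions be independent fair bits. Every expert is then fair, and every algorithm has expected loss $T/2$. The losses of the $d$ experts and of $\mathbf 0$ are $d+1$ independent $\mathrm{Binomial}(T,1/2)$ variables. The standard estimate bounds their expected minimum by $T/2-c\min\{T,\sqrt{T\ln(d+1)}\}$.

**The term $1/\gamma$.** It suffices to treat large $T$ and $1/T\le\gamma\le c_0/\sqrt T$, for a small constant $c_0$. Smaller $\gamma$ follows by monotonicity, and the other cases follow from the classical bound. We allow any $a_t\in[0,1]$, which covers both accountings.

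Name the groups $z=\pm1$. Let the features and all experts be constant, and let

$$p_{z,y}=\tfrac14+\alpha y+wzy,\qquad 0\le w\le w_0=k^{-1/2},\qquad|\alpha|\le\alpha_0=w_0/2048.$$

Here $k=\lceil(L\gamma T)^2\rceil$, and $L\ge16$ is a constant chosen below. All cells have probability at least $1/8$, and $k\le T$ if $c_0$ is small.

Fix an algorithm that has $\mathbb E\Gamma_T\le\gamma$ and expected regret at most $\mathcal R$ on this family. Let $r=R_{1,-}(T)$ and $\delta=R_{1,+}(T)-r$. Then

$$|R_{z,y}(T)-r-\delta\mathbb 1\{y=+\}|\le\Gamma_T.\tag{13}$$

Given the past and $z_t$, the decision is independent of $y_t$. Hence $\rho_{1,+}(\pi_t)=\rho_{1,-}(\pi_t)$. Lemma 3, applied with one constant expert, gives $\mathbb E\delta^2\le C/T$.

*Small regret determines $r$.* Let $N_\pm$ be the label counts. By (13), the algorithm's loss is

$$N_++r(N_--N_+)+O\big(T\Gamma_T+T|\delta|\big).$$

Its expectation is $T(\frac12+2\alpha)-4\alpha T\,\mathbb Er+O(\sqrt T)$. The best constant has error $\frac12-2|\alpha|$. So for $\alpha=\pm\alpha_0$ and every $w$,

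$$\mathbb E_{\alpha,w}|r-\mathbb 1\{\alpha>0\}|\le\lambda:=\frac{\mathcal R+C\sqrt T}{4\alpha_0T}.\tag{14}$$

*A small gap ties $r$ to a martingale.* Define

$$\xi_t=z_ty_t/p_{i_t},\qquad S_t=\sum_{s\le t}a_s\xi_s,\qquad\Lambda=\sum_{t\le T}\xi_t.$$

Since $\mathbb E[\xi_t\mid\mathcal H_{t-1},z_t,a_t]=0$, the process $S_t$ is a martingale. By (13),

$$S_T=\sum_{z,y}zy\,R_{z,y}(T)\frac{N_{z,y}(T)}{p_{z,y}}=r\Lambda+\delta\sum_zz\frac{N_{z,+}(T)}{p_{z,+}}+O(T\Gamma_T).$$

The sum multiplying $\delta$ has mean zero and variance $O(T)$. Hence

$$\mathbb E|S_T-r\Lambda|\le C(1+\gamma T)\le 2C\gamma T.$$

Let $\varphi=\mathbb 1\{\sum_{t\le k}z_ty_t>2\sqrt k\}$. We have $\mathbb E[z_ty_t]=4w$, so Chebyshev's inequality gives $\mathbb E_{\alpha,0}\varphi\le\frac14$ and $\mathbb E_{\alpha,w_0}\varphi\ge\frac34$.

The variable $\Lambda$ is the derivative in $w$ of the log-likelihood. As in the proof of the Cramér–Rao inequality, $\partial_w\mathbb E[\varphi r]=\mathbb E[\varphi r\Lambda]$. Also $\mathbb E[\varphi S_T]=\mathbb E[\varphi S_k]$, because $\varphi$ is $\mathcal H_k$-measurable. Therefore

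$$I(\alpha):=\int_0^{w_0}\mathbb E_{\alpha,w}[\varphi S_k]\,dw=\mathbb E_{\alpha,w_0}[\varphi r]-\mathbb E_{\alpha,0}[\varphi r]+O(\gamma Tw_0).$$

Since $\gamma Tw_0\le1/L$, we can choose $L$ so that the error term is at most $1/16$ in absolute value. Then (14) gives

$$I(\alpha_0)-I(-\alpha_0)\ge\tfrac12-4\lambda-\tfrac18.\tag{15}$$

*The first $k$ rounds barely depend on $\alpha$.* The derivative in $\alpha$ of their log-likelihood is $\Lambda'=\sum_{t\le k}y_t/p_{i_t}$. Both $S_k$ and $\Lambda'$ have second moment at most $64k$, and $|\partial_\alpha S_k|\le64k$. Thus

$$|\partial_\alpha\mathbb E[\varphi S_k]|=\big|\mathbb E[\varphi S_k\Lambda']+\mathbb E[\varphi\,\partial_\alpha S_k]\big|\le128k.$$

It follows that $I(\alpha_0)-I(-\alpha_0)\le256k\alpha_0w_0=\frac18$.

Comparing with (15) gives $\lambda\ge1/16$. Hence $\mathcal R+C\sqrt T\ge\alpha_0T/4\ge c/\gamma$. For small $c_0$ this yields $\mathcal R\ge c/(2\gamma)$. ∎

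### 6.5 Proof of Theorem 3

Name the groups $z=\pm1$, and let $x_t\in\{0,1\}$ be the expert's prediction. Comparing the algorithm with this expert gives

$$\mathbb E\,\mathrm{Regret}(T)\ge2\kappa\sum_t\mathbb E|a_t-x_t|.\tag{16}$$

Let $G_t=\sum_{z,y}zyR_{z,y}(t)$, so that $|G_t|\le2\Gamma_t$. Fix a window with $T/2\le s<t=s+k\le T$, and put $r_i=R_i(s)$. Then

$$N_i(t)(R_i(t)-r_i)=\sum_{s<u\le t}(a_u-r_i)\mathbb 1\{i_u=i\}.$$

By Lemma 4,

$$\frac t4(G_t-G_s)=\sum_{s<u\le t}Y_u+E,\qquad Y_u=z_uy_u(a_u-r_{i_u}),\qquad\mathbb E|E|\le\frac{Ck}{\sqrt T}.\tag{17}$$

We use the following standard fact. Suppose $S$ is a sum of $k$ martingale differences bounded by $2$, whose conditional variances are bounded below by a positive constant. Then

$$\mathbb E|b+S|\ge c\sqrt k\quad\text{for every real }b.\tag{18}$$

Indeed, $\mathbb E|b+S|\ge\max\{|b|,\mathbb E|S|-|b|\}\ge\mathbb E|S|/2$. Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$, and Azuma's inequality gives $\mathbb ES^4\le Ck^2$.

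For (a) and (b), take $t=T$ and suppose the regret is at most $c_0\kappa T$. By (16) and Lemma 3,

$$\mathbb E\big|r_{z,y}-\tfrac12-y\kappa\big|\le4c_0+C/\sqrt T.$$

Let $\mathcal E\in\mathcal H_s$ be the event that all four of these deviations are at most $1/8$. For small $c_0$ and large $T$, Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$. Note also that, given the past and $(x_u,z_u,a_u)$, each label has probability at least $1/4$.

**(a)** On $\mathcal E$, every $r_i$ lies in $[1/8,7/8]$. Since $a_u\in\{0,1\}$, the two labels give values of $Y_u$ with opposite signs and magnitude at least $1/8$. The conditional variance of $Y_u$ is therefore at least $3/256$.

The conditional mean of $Y_u$ is within $2\kappa$ of $-G_s/4$. For $u=s+1$, it is $\mathcal H_s$-measurable. Apply (18) conditionally on $\mathcal H_s$, on the event $\mathcal E$. For some constants $c_1\le1\le C_3$, we get

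$$\frac T4\mathbb E|G_T|\ge c_1\sqrt k-2\kappa(k-1)-\frac{Ck}{\sqrt T}\ge c_1\sqrt k-C_3\kappa(k-1)-\frac C{\sqrt T}.$$

The last step uses $\kappa\ge T^{-1/2}$. Take $k=\lceil(c_1/(2C_3\kappa))^2\rceil\le T/2$. For large $T$, the right side is at least $c_1\sqrt k/4\ge c/\kappa$.

**(b)** Take $k=1$. On $\mathcal E$ we have $r_{z,+}-r_{z,-}\ge1/4$. Given $z_T=z$ and $a_T$, the two possible values of $Y_T$ sum to $-z(r_{z,+}-r_{z,-})$. Hence each of the events $Y_T\le-1/8$ and $Y_T\ge1/8$ has probability at least $1/8$ given $\mathcal H_{T-1}$.

So on $\mathcal E$ we have $\mathbb E[|b+Y_T|\mid\mathcal H_{T-1}]\ge1/64$ for every $b$. By (17),

$$\frac T4\mathbb E|G_T|\ge\frac1{128}-\frac C{\sqrt T}.$$

**(c)** Given $\mathcal H_s$, the variables $z_uy_u(x_u-r_{i_u})$ are i.i.d. with variance at least $3/16$. Each differs from $Y_u$ by $|a_u-x_u|$. The left side of (17) has expected magnitude at most $\gamma T$. By (18),

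$$\sum_{s<u\le s+k}\mathbb E|a_u-x_u|\ge c_1\sqrt k-\gamma T-\frac{Ck}{\sqrt T}$$

for some constant $c_1\le1$.

Take $k=\lceil(4\gamma T/c_1)^2\rceil$. If $\gamma\sqrt T$ is small enough, then $k\le T/8$ and the right side is at least $c_1\sqrt k/2$. The interval $[T/2,T]$ contains at least $T/(4k)$ disjoint windows. By (16), the regret is at least $cT/\sqrt k$, which is of order $1/\gamma$. ∎
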